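\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\let\phi\varphi
\newcommand{\E}{\mathsf{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\pre}{\mathit{pre}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\fm}[1]{\mathsf{#1}}

\begin{document}
\title{Which Notions of Update Admit Decidable Iteration?\\
A Classification of Action-Model Schemata on Partition Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sedl\'ar, Pun\v{c}och\'a\v{r} and Tedder ask which notions of update have a decidable logic of iterated updates. We answer this for all finite action models without factual change that preserve partition (S5) models and whose preconditions are epistemic formulas in the triggering propositions. With two or more agents, the logic with common knowledge and iteration is decidable if the update can never make an agent rule out a possibility, and it is $\Pi^1_1$-complete otherwise. Common knowledge can be dropped unless the preconditions mention it. We prove analogous dichotomies for belief upgrades with belief-free preconditions and, in a language of regular programs, for reflexive action models with Boolean preconditions on reflexive models.
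\end{abstract}

\section{Introduction}

Public Announcement Logic is decidable, but Miller and Moss \cite{MM} showed that it becomes $\Pi^1_1$-complete once announcements can be repeated any finite number of times. A public announcement is a drastic update: it is reliable, it reaches everyone, and it deletes situations from the model. One may hope that gentler updates behave better, for instance unreliable messages, observations made by a single agent, or changes of belief that delete nothing. Sedl\'ar, Pun\v{c}och\'a\v{r} and Tedder \cite[Sect.~4]{SPT} study an epistemic logic with common knowledge in which an update is a transition depending on a \emph{triggering proposition}. Citing Miller and Moss, they ask for which notions of update iteration leaves the logic decidable.

We answer this question in the standard setting of dynamic epistemic logic, that of finite action models acting on partition models with at least two agents (Section~\ref{sec:updates}). The answer resembles Rice's theorem. If a notion of update can make some agent rule out some possibility, even in an event that is only suspected to have taken place, then its logic of iterated updates is $\Pi^1_1$-complete. In particular, it has no recursive axiomatization. For all other notions the update operators can be eliminated. We then extend the classification to belief upgrades with belief-free preconditions (Section~\ref{sec:upgrades}). Finally, we consider merely reflexive models, as used in \cite{SPT}, and reflexive action models with Boolean preconditions (Section~\ref{sec:reflexive}). There the dichotomy holds for regular programs over the events, but it fails for the iteration of a single update. The proofs are in the appendix.

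\textit{Related work.} The closest result is \cite{MM}, which treats public announcements on Kripke models, with and without common knowledge. The logics classified here are variants of the logics of action signatures of Baltag, Moss and Solecki \cite{BM,BMS}; see \cite{vD} for a survey that covers iteration. Suitably designed action models are known to simulate Turing machines \cite{KR} and to make epistemic planning undecidable \cite{BA,Ach}. In those results the action model is built for the purpose. Here it is given and arbitrary, and only the triggering propositions may be chosen. Sadzik \cite{Sad} studies the long-run behaviour of a repeated action model, and Sedl\'ar \cite{Sed} obtains a decidable logic of iteration over abstract ternary frames. We use two ideas from earlier work. Encoding a grid with one epistemic and one temporal axis goes back to Halpern and Vardi \cite{HV}; see also \cite{vBP}. Imitating a changing valuation by formulas that inspect auxiliary parts of a model is done for public announcements in \cite{MM,HHI}. Our main step is to show that every informative notion supports such an imitation, for infinitely many rounds and without additional agents.

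\section{Iterated updates on partition models}\label{sec:updates}

This section defines notions of update (Subsection~\ref{sec:def}), illustrates them (\ref{sec:informal}) and states the classification (\ref{sec:results}).

\subsection{Language and notions of update}\label{sec:def}

Let $Ag$ be a finite non-empty set of agents. \emph{Static} formulas are built from countably many variables by $\bot,\land,\lor,\supset$, knowledge operators $K_a$ for $a\in Ag$, and common knowledge operators $K^*_G$ for non-empty $G\subseteq Ag$. We put $\neg\phi:=\phi\supset\bot$, $\hat K_a\phi:=\neg K_a\neg\phi$ and $K_G\phi:=\bigwedge_{a\in G}K_a\phi$. Static formulas have their usual meaning in \emph{models} $M=\langle S,\{R_a\}_{a\in Ag},v\rangle$, whose elements we call \emph{situations}. In a \emph{partition model} each $R_a$ is an equivalence relation, also written $\sim_a$, and its classes are the \emph{$a$-cells}. Reachability, components and distance refer to $\bigcup_a R_a$.

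A \emph{notion of update} is a tuple $\E=\langle E,\{Q_a\}_{a\in Ag},\pre,D\rangle$, where
\begin{itemize}
\item $E$ is a finite set of \emph{events} and each $Q_a$ is a binary relation on $E$;
\item $\pre_e$, for $e\in E$, is a static formula in the variables $p_1,\dots,p_k$;
\item $D\subseteq E$ is the set of \emph{designated} events.
\end{itemize}
The variables $p_j$ are placeholders. A \emph{trigger} in $M$ is a tuple $Y=(Y_1,\dots,Y_k)$ of subsets of $S$. An event $e$ is \emph{executable} at $x$ if $\pre_e$ holds at $x$ when each $p_j$ is read as $Y_j$. The updated model $M[Y]$ consists of the pairs $(x,e)$ with $e$ executable at $x$. The pair $(x,e)$ satisfies the same variables as $x$, and
\[
R_a(x,e)(y,e')\quad\text{iff}\quad R_axy\text{ and }Q_aee'.
\]
We call $\E$ \emph{partitional} if $M[Y]$ is a (possibly empty) partition model whenever $M$ is one. This holds, for example, if all $Q_a$ are equivalence relations.

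The language $\LL_\E$ adds formulas $[\phi]\psi$ and $[\phi^*]\psi$, where $\phi$ is a $k$-tuple of $\LL_\E$-formulas. Writing $M[\phi]$ for the update by the truth sets of these formulas, we set
\begin{align*}
M,x&\vDash[\phi]\psi &&\text{iff}\quad M[\phi],(x,e)\vDash\psi\text{ for all }e\in D\text{ executable at }x,\\
M,x&\vDash[\phi^*]\psi &&\text{iff}\quad M,x\vDash[\phi]^n\psi\text{ for all }n\geq 0.
\end{align*}
The duals are $\langle\phi\rangle$ and $\langle\phi^*\rangle$. The \emph{theory} of a class of models is the set of formulas true throughout all its members.

A situation $(x,e)$ of $M[Y]$ is a \emph{gap} if there are $a$ and $y$ with $R_axy$ such that no pair $(y,e')$ is $R_a$-accessible from $(x,e)$. We call $\E$ \emph{informative} if, for some partition model $M$ and some trigger $Y$, a gap is reachable in $M[Y]$ from a situation $(x,e)$ with $e\in D$.

\subsection{Informal interpretation}\label{sec:informal}

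A notion of update describes a way of communicating, and the trigger is what is communicated. At a gap, agent $a$ has ruled out a situation that she considered possible before. The following notions are all partitional and informative:
\begin{itemize}
\item public announcement: one event, with precondition $p_1$;
\item sincere announcement by $a$: one event, with precondition $K_ap_1$;
\item observation by a group $G$: events with preconditions $p_1$ and $\neg p_1$, which only the members of $G$ can tell apart;
\item a message to $a$ that may be lost: events with preconditions $p_1$ and $\top$, which only $a$ can tell apart.
\end{itemize}
Announcing $K^*_{Ag}p_1$ is not informative. Neither is an observation that nobody makes, that is, the third example with $G$ empty. Action signatures \cite{BM} are the case in which each event has its own variable as its precondition. Arrow updates \cite{KooiRenne} fit the definition as well: take one designated event for each assignment of truth values to the source and target conditions.

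Two differences from \cite{SPT} should be noted. First, their operator ranges over all propositions supporting $\phi$. As in \cite{MM}, we update by the proposition that $\phi$ expresses, evaluated anew in each round. Second, we omit De Morgan negation. Boolean negation is definable in \cite{SPT}, and the truth of our formulas does not depend on the Routley star. So our lower bounds persist if De Morgan negation is added, however the star is defined on updated models.

The reason why informative notions are hard to iterate is that a gap leaves a permanent trace. We prepare a model that has, for each $n$, a part whose visible structure is damaged in round $n$ and not before. By inspecting these parts, a situation can tell which round it is. It can then look up, in a table stored in the model, what should be true of it in that round. The table also contains the trigger, which ensures that the next part is damaged on schedule. An update may split a situation into many copies, but symmetry allows every copy to find the traces.

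\subsection{Decidability and undecidability}\label{sec:results}

\begin{theorem}\label{thm:main}
Let $|Ag|\geq2$ and let $\E$ be partitional. The $\LL_\E$-theory of partition models is $\Pi^1_1$-complete if $\E$ is informative, and decidable otherwise. It is decidable which case holds. For informative $\E$, the lower bound also holds
\begin{itemize}
\item[(a)] for formulas whose update operators all carry one fixed tuple of static formulas, over any class of models that contains the partition models;
\item[(b)] for formulas without common knowledge, over partition models, provided that the preconditions do not contain common knowledge.
\end{itemize}
\end{theorem}

The formulas used for (b) have an iteration operator inside a trigger. The assumption of two agents is necessary. With one agent and finitely many variables there are only finitely many pointed partition models up to bisimilarity. The truth set of any formula can be computed on this finite set, so the theory is decidable.

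\section{Iterated belief upgrades}\label{sec:upgrades}

An upgrade may change what agents believe while leaving their knowledge intact. We use the action-priority rule of Baltag and Smets \cite{BS}. A \emph{plausibility model} is a partition model with a \emph{ranking} $\kappa_a:S\to\NN$ of finite range for each agent. The \emph{best} members of a subset of an $a$-cell are those of least $\kappa_a$-rank. The conditional belief formula $B_a^\chi\psi$ holds at $x$ iff $\psi$ holds at all best $\chi$-situations in the $a$-cell of $x$.

A \emph{notion of upgrade} is a partitional notion of update $\E$ together with rankings $\kappa_a:E\to\NN$. Its preconditions are still static formulas, so they do not mention belief. In $M[Y]$ the pairs $(x,e)$ are ranked lexicographically, first by $\kappa_a(e)$ and then by $\kappa_a(x)$. The language $\LL^B_\E$ is defined like $\LL_\E$, with conditional belief added.

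Call $(x,e)$ a \emph{soft gap} if there are $a$ and $y\sim_ax$ such that, among the members of the $a$-cell of $(x,e)$ whose event has least rank, none has the form $(y,e')$. Thus $y$ has been ruled out or demoted. \emph{Softly informative} is defined like informative, with soft gaps in place of gaps.

\begin{theorem}\label{thm:soft}
Let $|Ag|\geq2$ and let $\E$ be a notion of upgrade. The $\LL^B_\E$-theory of plausibility models is $\Pi^1_1$-complete if $\E$ is softly informative, and decidable otherwise. It is decidable which case holds. If the preconditions do not contain common knowledge, the lower bound holds without it.
\end{theorem}

For example, lexicographic upgrade \cite{vB} has two indistinguishable designated events, $p_1$ of rank $0$ and $\neg p_1$ of rank $1$. It deletes no situation and no link, yet its iteration is $\Pi^1_1$-complete.

\section{Updates without introspection}\label{sec:reflexive}

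In \cite{SPT} the relations $R_a$ are only required to be reflexive. Call a notion of update \emph{reflexive Boolean} if all $Q_a$ are reflexive and the preconditions contain no modal operators. Such a notion preserves reflexive models. It produces a gap in the update of some reflexive model iff
\begin{itemize}
\item[$(*)$] there are an event $g$, an agent $a$ and truth assignments $\beta,\gamma$ to $p_1,\dots,p_k$ such that $\beta\vDash\pre_g$, and $\gamma\nvDash\pre_e$ whenever $Q_age$.
\end{itemize}
Without symmetry, gaps need not make iteration hard. Let $\E_0$ have events $e_1,e_2,e_3$ with preconditions $p_1,p_1,\top$. Let $D=\{e_1\}$, and let each $Q_a$ be the reflexive closure of $\{(e_1,e_2),(e_2,e_3)\}$. Here everyone receives the information but considers it possible that nobody has.

\begin{proposition}\label{prop:example}
$\E_0$ is informative, but the $\LL_{\E_0}$-theory of reflexive models is decidable.
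\end{proposition}

Such exceptions disappear in a language of programs in the style of \cite{BM}. The language $\LL^P_\E$ has formulas $[\pi]\psi$, where programs $\pi$ are built by composition, union and Kleene star from basic programs $e(\phi)$, for all $e\in E$. The program $e(\phi)$ leads from $M,x$ to $M[\phi],(x,e)$ if $e$ is executable at $x$, and fails otherwise.

\begin{theorem}\label{thm:reflexive}
Let $|Ag|\geq1$ and let $\E$ be reflexive Boolean. The $\LL^P_\E$-theory of reflexive models is $\Pi^1_1$-complete if $(*)$ holds, and decidable otherwise. The lower bound needs only static operators (including common knowledge), one fixed composition of two basic programs, and its iteration.
\end{theorem}

So repeating one update of the kind $\E_0$ gives a decidable logic, while alternating two of them does not.

\section{Conclusion}

On multi-agent partition models, the undecidability found by Miller and Moss does not depend on the special features of public announcements. Among the partitional notions of update, it occurs exactly for those that can convey information. Decidable logics of informative iterated updates must therefore restrict the language, for instance the admissible triggers, or change the semantics, as the abstract frames of \cite{SPT,Sed} do.

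Several cases remain open. We have not classified the iteration of a single update on reflexive models; Proposition~\ref{prop:example} shows that the boundary lies elsewhere there. Theorem~\ref{thm:soft} does not cover preconditions that mention belief, such as those of conservative upgrade. Nor do our results cover forgetting, or the reading of \cite{SPT} on which the trigger is an arbitrary proposition supporting $\phi$.

\appendix
\section{Proofs}

Let $Z$ be a bisimulation between $M$ and $M'$ that also respects triggers $Y$ and $Y'$. Then $\{((x,e),(x',e))\mid Zxx'\}$, restricted to executable events, is a bisimulation between $M[Y]$ and $M'[Y']$. By induction, all formulas of $\LL_\E$ and $\LL^P_\E$ are invariant under bisimulation. Moreover,
\begin{equation}\label{eq:idle}
\text{if no gap is reachable from $(x,e)$, then $(x,e)$ is bisimilar to $x$,}
\end{equation}
since the projection is then a bounded morphism on the reachable part. We use the decidability of the static theories of partition models and of reflexive models \cite[Ch.~3]{FHMV}.

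All the theories in our theorems are in $\Pi^1_1$, for a standard reason. A model obtained from $M$ by $n$ updates consists of pairs $(x,\sigma)$ with $\sigma\in E^n$. Suppose that the sets $\{x\mid(x,\sigma)\text{ exists}\}$ are defined in $M$ by computable $L_{\omega_1\omega}$-formulas. By induction on $\psi$, simultaneously for all $n$ and all such definitions, we effectively obtain computable $L_{\omega_1\omega}$-formulas defining $\{x\mid(x,\sigma)\vDash\psi\}$. Common knowledge and iteration become countable conjunctions. Our three classes of models are also defined by such sentences, with ranks coded by unary predicates. By the L\"owenheim--Skolem theorem, $\psi$ is satisfiable iff there are a countable structure and a Tarskian satisfaction relation witnessing its translation. This is a $\Sigma^1_1$ condition.

\subsection{Tilings}

A \emph{tiling problem} consists of a finite set $T$, relations $H,V\subseteq T^2$ and a tile $t_0\in T$. A \emph{solution} is a map $\tau:\NN^2\to T$ such that $H\,\tau(i,n)\,\tau(i+1,n)$ and $V\,\tau(i,n)\,\tau(i,n+1)$ for all $i,n$, and $\tau(0,n)=t_0$ for infinitely many $n$. Solvability is $\Sigma^1_1$-complete \cite{Harel}. We may assume that each tile has a \emph{parity}, which $H$ preserves and $V$ reverses. Indeed, replace $T$ by $T\times\{0,1\}$ and $t_0$ by $(t_0,0)$. In a solution, $t_0$ recurs at even heights or at odd heights, and we give parity $0$ to those heights.

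The formulas below have the following parameters: a variable $\fm{row}$, an update or program $\pi$, formulas $\fm{ready}$ and $\theta_t$ for $t\in T$, and an operator
\[
\Diamond\psi:=\textstyle\bigvee_i\big(\alpha_i\land\hat K_{a_i}(\alpha_i'\land\psi)\big)
\]
with Boolean $\alpha_i,\alpha'_i$ and dual $\Box$. Call $y$ a \emph{successor} of $x$ if $x\vDash\alpha_i$, $R_{a_i}xy$ and $y\vDash\alpha'_i$ for some $i$. A \emph{track} of length $m$ is a sequence $x_0,\dots,x_m$ of situations satisfying $\fm{row}$, each a successor of the previous one. Let $\fm{one}$ say that exactly one $\theta_t$ holds, and put
\begin{align*}
\fm{match}_t&:=\Box\Big((\fm{row}\land\fm{ready})\supset\bigvee_{Htt'}\theta_{t'}\Big)\land[\pi]\Big(\theta_t\lor\bigvee_{Vtt'}\theta_{t'}\Big),\\
\fm{ok}&:=\fm{row}\supset\Big(\fm{ready}\land\Diamond\fm{row}\land\fm{one}\land\bigwedge_{t\in T}(\theta_t\supset\fm{match}_t)\Big),\\
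\fm{rec}&:=\fm{row}\land[\pi^*]\big(\langle\pi^*\rangle\theta_{t_0}\land\langle\pi^*\rangle\neg\theta_{t_0}\big),\\
\xi&:=\fm{rec}\land K^*_{Ag}[\pi^*]\fm{ok}.
\end{align*}
Our parameters will satisfy the following condition in every model.
\begin{itemize}
\item[(S)] If a sequence of events executes $\pi$ at one situation satisfying $\fm{ready}$, then it does so at all such situations, and $Q_aee$ holds for each of its events $e$ and each agent $a$.
\end{itemize}

\begin{lemma}\label{lem:tiling}
Assume (S). Suppose that $x\vDash\fm{rec}$ in some model, and that $x$ begins arbitrarily long tracks all of whose members satisfy $[\pi^*]\fm{ok}$. Then the tiling problem has a solution. In particular, it has one if $\xi$ is satisfiable.
\end{lemma}

\begin{proof}
By $\fm{rec}$, there is an infinite sequence of $\pi$-steps from $x$ along which $\theta_{t_0}$ changes its truth value infinitely often. Fix this sequence, and take one of the given tracks $x=x_0,\dots,x_m$. By (S) and induction, the same events can be executed at every $x_i$, and after each step the resulting situations form a track satisfying $\fm{ok}$.

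At each stage, therefore, every member of the track carries exactly one tile. Consecutive tiles are $H$-related, so all have the same parity. In one step, each tile either stays or is replaced by a $V$-related tile of the opposite parity. Hence either all tiles stay or all change, according to what happens at $x_0$. Omitting the steps in which they stay, we obtain a tiling of $\{0,\dots,m\}\times\NN$. Its first column contains $t_0$ infinitely often and does not depend on the track. Compactness of $T^{\NN\times\NN}$ gives a solution with this first column. If $x\vDash\xi$, then the conjunct $\Diamond\fm{row}$ supplies the required tracks.
\end{proof}

\subsection{Partition models}

\noindent\textbf{Theorem \ref{thm:main}} (main claim)\textbf{.} \textit{For $|Ag|\geq2$ and partitional $\E$, the $\LL_\E$-theory of partition models is $\Pi^1_1$-complete if $\E$ is informative, and decidable otherwise.}

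\medskip
\noindent\textit{Proof.} If $\E$ is not informative, then by \eqref{eq:idle} the formula $[\phi]\psi$ is equivalent to $(\bigvee_{e\in D}\pre_e(\phi))\supset\psi$, and $[\phi^*]\psi$ is equivalent to $\psi$. So the theory reduces to the static one. We prove the remaining claims, including (a) and (b), in four steps.

\medskip
\noindent\textit{Step 1: types.} Let $\Phi$ be the least set that contains $p_1,\dots,p_k$ and the preconditions, is closed under subformulas, and contains $K_aK^*_G\psi$ for all $a\in G$ whenever it contains $K^*_G\psi$. For $u\subseteq\Phi$, let $\chi_u$ be the conjunction of the members of $u$ and the negations of the other members of $\Phi$. Let $U$ consist of those $u$ for which $\chi_u$ is satisfiable in a partition model. Put $u\sim_au'$ if $u$ and $u'$ contain the same formulas $K_a\psi$, and let $p_j$ hold at $u$ iff $p_j\in u$. This is the usual filtration for S5 with common knowledge. So $U$ is a finite partition model, computable from $\E$, and $u\vDash\chi_u$ for each $u\in U$.

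In a partition model with a trigger, each $x$ satisfies exactly one $\chi_u$, with $p_j$ read as $Y_j$. Call this $u$ the \emph{type} $\tp(x)$. The map $\tp$ preserves each $\sim_a$, and the same events are executable at $x$ and at $\tp(x)$.

Let $W:=U[p_1,\dots,p_k]$, a finite partition model. For $f=(u,e)\in W$, write $\bar f:=u$. Let $F$ be the union of the components of $W$ that contain a gap, and let $N:=|F|$. Every member of $F$ is at distance less than $N$ from a gap.

The map $(x,e)\mapsto(\tp(x),e)$ from $M[Y]$ to $W$ preserves each $\sim_a$. It also sends gaps to gaps: if $y$ witnesses a gap at $(x,e)$, then $\tp(y)$ witnesses one at $(\tp(x),e)$. Hence
\begin{equation}\label{eq:outside}
\text{if $(\tp(x),e)\in W\setminus F$, then no gap is reachable from $(x,e)$.}
\end{equation}
So $\E$ is informative iff $F$ contains a pair $(u_0,e_0)$ with $e_0\in D$, and this is decidable. From now on we fix such a pair.

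\medskip
\noindent\textit{Step 2: a model that counts the rounds.} Let $\tau:\NN^2\to T$ be any map. A \emph{colour} is a family $c=(c_n)$ of members of $U$, indexed by $n\in\NN\cup\{\infty\}$. Colours are compared by $\sim_a$ coordinatewise. The coordinate $\infty$ is needed only in Step~4.

We define a tree. Each node $x$ has a \emph{kind} (row, page, probe or spare), a \emph{number} and a colour $c(x)$. The root is a row node with number $0$ and constant colour $u_0$. For each agent $a$ such that $x$ is not itself an $a$-child, $x$ has the following \emph{$a$-children}:
\begin{itemize}
\item for each colour $c\sim_ac(x)$, a spare node with colour $c$ and number $0$;
\item for each $m\in\NN$, a page with colour $c(x)$ and number $m$;
\item if $x$ is a page or a probe: for each $c\sim_ac(x)$, a probe with colour $c$ and the same number as $x$;
\item if $x$ is a row node with number $i$: a row node with colour $c(x)$ and number $i+1$.
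\end{itemize}
Such an $x$ forms an $a$-cell together with its $a$-children. These cells partition the tree. Since $|Ag|\geq2$, every node has children for some agent.

The variables $\fm{row}$, $\fm{page}$ and $\fm{probe}$ mark the kinds, and $\fm{in}_a$ marks the $a$-children. At a node $x$ with number $m$,
\begin{itemize}
\item $\fm{first}$ holds iff $m=0$;
\item $\ell_u$ holds iff $c_\infty(x)=u$;
\item $\ell^0_u$ holds iff $c_m(x)=u$, and $\ell^1_u$ holds iff $m>0$ and $c_{m-1}(x)=u$.
\end{itemize}
Let $w(x,m)$ consist of the $p_j$ true at $c_m(x)$, together with the tile $\tau(i,m)$ if $x$ is a row node with number $i$. For each $q\in\{p_1,\dots,p_k\}\cup T$, a variable $q^\circ$ holds at a page with number $m$ and parent $x$ iff $q\in w(x,m)$. It holds nowhere else.

Let $M_n$ consist of the pairs $(x,\sigma)$ where $x$ is a node, $\sigma=(\sigma_0,\dots,\sigma_{n-1})\in F^n$, and $\bar\sigma_m=c_m(x)$ for all $m<n$. We call $(x,\sigma)$ a \emph{copy} of $x$. It inherits the kind, number and variables of $x$, and $\sim_a$ is defined coordinatewise. Thus $M_0$ is the tree model. The \emph{profile} of $(x,\sigma)$ is the family
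\[
(\sigma_0,\dots,\sigma_{n-1},\,c_n(x),c_{n+1}(x),\dots,\,c_\infty(x)).
\]
The spare children and the probe children in a cell realize all colours of the relevant $\sim_a$-class. This gives the following property.
\begin{itemize}
\item[(P)] The profiles occurring in the $a$-cell of $(x,\sigma)$ are exactly the families that are coordinatewise $\sim_a$-related to the profile of $(x,\sigma)$. If $x$ is a probe, then all these profiles occur at probes in the cell, and all probes in the cell have the same number as $x$.
\end{itemize}
Define, for $j\in\{0,1\}$,
\begin{align*}
\Diamond\psi&:=\textstyle\bigvee_a\big(\neg\fm{in}_a\land\hat K_a(\fm{in}_a\land\psi)\big),\\
P\psi&:=\textstyle\bigvee_a\hat K_a(\fm{probe}\land\psi),\\
\fm{gap}^j&:=\textstyle\bigvee_a\bigvee_{u\sim_au'}\big(\ell^j_u\land K_a(\fm{probe}\supset\neg\ell^j_{u'})\big),\\
\fm{past}^j&:=\Diamond(\fm{probe}\land P^N\fm{gap}^j),\\
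\fm{now}&:=(\fm{first}\lor\fm{past}^1)\land\neg\fm{past}^0,\\
\theta_q&:=\Diamond(\fm{page}\land\fm{now}\land q^\circ).
\end{align*}
Let $\theta:=(\theta_{p_1},\dots,\theta_{p_k})$. This tuple is static, contains no common knowledge, and depends only on $\E$.

\begin{lemma}\label{lem:clock}
For every $n$:
\begin{itemize}
\item[(i)] $M_n,(x,\sigma)\vDash\theta_q$ iff $q\in w(x,n)$;
\item[(ii)] under the trigger $\theta$, the type of $(x,\sigma)\in M_n$ is $c_n(x)$;
\item[(iii)] $M_n[\theta]$ is, up to isomorphism, the disjoint union of $M_{n+1}$ and a model without gaps.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Consider the submodel of $M_n$ formed by the probes with number $m$. By (P), the operator $P$ and the formulas $\fm{gap}^j$ inspect only this submodel. Also by (P), taking the $m$-th coordinate of the profile is a bounded morphism of frames, into $F$ if $m<n$ and into $U$ otherwise.

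If $m<n$, then $\fm{gap}^0$ holds at $(z,\sigma)$ iff $\sigma_m$ is a gap. So $P^N\fm{gap}^0$ holds at all these probes. If $m\geq n$, then $\fm{gap}^0$ holds at none of them. In the same way, for $m>0$, the formula $P^N\fm{gap}^1$ holds at all of them if $m-1<n$ and at none otherwise.

The successors of $(x,\sigma)$ are copies of children of $x$. They include $(y,\sigma)$ for every child $y$ with the same colour as $x$. Hence $\fm{now}$ holds at a copy of a page iff its number is $n$. Since $x$ has a page child with number $n$ and colour $c(x)$, claim (i) follows.

(ii) By (i) and (P), the map $(x,\sigma)\mapsto c_n(x)$ is a bounded morphism from $M_n$ to $U$, when $p_j$ is read in $M_n$ as $\theta_{p_j}$.

(iii) By (ii), we may identify $((x,\sigma),e)$ with $(x,\sigma f)$, where $f=(c_n(x),e)\in W$. The relations are then coordinatewise, since $x\sim_ay$ implies $c_n(x)\sim_ac_n(y)$. The pairs with $f\in F$ form $M_{n+1}$, which is a union of components. The remaining part has no gaps by \eqref{eq:outside}.
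\end{proof}

\noindent\textit{Step 3: proof of (a).} Take $\pi:=\theta$ and $\fm{ready}:=\chi_{u_0}(\theta)$, with $\Diamond$ and $\theta_t$ as above. In any model, the events executable at a ready situation are those executable at $u_0$. They satisfy $Q_aee$ because $W$ is reflexive. So (S) holds, and by Lemma~\ref{lem:tiling} the satisfiability of $\xi$ in any model yields a solution.

Conversely, build the models $M_n$ from a solution $\tau$. By Lemma~\ref{lem:clock}(iii) and \eqref{eq:idle}, a $\theta$-step from $(x,\sigma)\in M_n$ leads either to a copy of $x$ in $M_{n+1}$ or to a situation bisimilar to $(x,\sigma)$. Row nodes have constant colour $u_0$, so their copies are ready. A copy in $M_n$ of a row node with number $i$ carries exactly the tile $\tau(i,n)$. It follows that $\fm{ok}$, and hence $[\theta^*]\fm{ok}$, holds throughout every $M_n$.

From a copy of the root in $M_n$, the event $e_0$ leads into $M_{n+1}$. The first column of $\tau$ contains $t_0$ infinitely often and, by parity, other tiles infinitely often. So the root of $M_0$ satisfies $\fm{rec}$, and therefore $\xi$. Thus $\neg\xi$ is valid iff the tiling problem has no solution.

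\medskip
\noindent\textit{Step 4: proof of (b).} We replace $K^*_{Ag}$ by a second iterated update, which carries any failure of $[\theta^*]\fm{ok}$ towards the point of evaluation. The formulas $\chi_u$ now contain no common knowledge. Let $r$ bound their modal depth, and put $h:=N+r$. Write $K^{(m)}$ for $m$ iterations of $K_{Ag}$, and define
\begin{align*}
\fm{cover}&:=\bigvee_{u\in U}\Big(\ell_u\land\bigwedge_{u'\neq u}\neg\ell_{u'}\land\bigwedge_a\Big(K_a\bigvee_{u'\sim_au}\ell_{u'}\ \land\bigwedge_{u'\sim_au}\hat K_a\ell_{u'}\Big)\Big),\\
\fm{good}&:=\fm{cover}\land[\theta^*]\fm{ok},\\
\phi_j&:=\big(K^{(2h+1)}\fm{good}\land\theta_{p_j}\big)\lor\Big(\neg K^{(2h+1)}\fm{good}\land\bigvee_{u\vDash p_j}\ell_u\Big),\\
\xi'&:=\fm{rec}\land[\phi^*]K^{(2h+1+r)}\fm{good},
\end{align*}
where $\phi=(\phi_1,\dots,\phi_k)$. If $\tau$ is a solution, then $\fm{good}$ holds throughout every $M_n$, by (P) and Step~3. So $\phi$ and $\theta$ define the same trigger in every $M_n$, and the root of $M_0$ satisfies $\xi'$.

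Conversely, let $x^0$ satisfy $\xi'$ in a partition model $M^0$, and put $M^{n+1}:=M^n[\phi]$. Types now refer to the trigger $\phi$. In each of these models, let $\delta(y)\in\NN\cup\{\infty\}$ be the distance from $y$ to the nearest situation that is not good.

We define $x^{n+1}:=(x^n,e_0)$ by induction. Given $x^n$, the formula $\xi'$ yields $\delta(x^n)>2h+1+r$, so $\phi$ and $\theta$ agree within distance $r$ of $x^n$. As $x^n$ satisfies $\fm{row}$ and $\fm{ok}$, it is ready. Hence its type is $u_0$, and $x^{n+1}$ exists. Note that $(\tp(y),e)\in F$ for every $(y,e)$ in the component of $x^{n+1}$.

\begin{lemma}\label{lem:alarm}
If $(y,e)$ is in the component of $x^{n+1}$ and $\delta(y)=h+1$, then $\delta(y,e)<N$.
\end{lemma}

Before proving the lemma, we use it to finish the argument. Call a track \emph{safe} if $\delta>h+1$ at all its members. Suppose that $x^{n+1}$ begins a safe track of length $m$. Its last member satisfies $\fm{ok}$, so we can extend it by one step, and $\delta\geq h+1>N$ on the extended track. The projection of the extended track to $M^n$ is a track of length $m+1$ beginning at $x^n$. By the lemma, $\delta$ never equals $h+1$ on it. But $\delta(x^n)>h+1$, and $\delta$ drops by at most one at each step. So the projected track is safe.

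Starting from the track of length $0$ at $x^m$, we thus obtain a safe track of length $m$ at $x^0$, for every $m$. Its members are good, so Lemma~\ref{lem:tiling} gives a solution.

\medskip
\noindent\textit{Proof of Lemma \ref{lem:alarm}.} Every $z$ within distance $h$ of $y$ is good and has $\delta(z)\leq2h+1$. So $z$ satisfies $\ell_u$ for a unique $u=:\lambda(z)$, and $z\vDash\phi_j$ iff $\lambda(z)\vDash p_j$. By $\fm{cover}$, the map $\lambda$ satisfies the back and forth conditions at distance less than $h$ from $y$. Consequently, each $z$ within distance $N$ of $y$ is $r$-bisimilar to $\lambda(z)$, with $p_j$ read as $\phi_j$. So $\tp(z)=\lambda(z)$ for these $z$.

Take a path in $F$ of length less than $N$ from $(\lambda(y),e)$ to a gap. By the back condition, it lifts to a path in $M^{n+1}$ from $(y,e)$ to some $(z,e')$ such that $(\lambda(z),e')$ is that gap. Let $a$ and $u'\sim_a\lambda(z)$ witness the gap. If $(z',e'')\sim_a(z,e')$, then $z'$ is within distance $N$ of $y$. Hence $(\lambda(z'),e'')$ belongs to $W$ and lies in the $a$-cell of the gap, so $\lambda(z')\neq u'$. Thus $\hat K_a\ell_{u'}$ fails at $(z,e')$, and so does $\fm{cover}$. This proves the lemma and completes the proof of Theorem~\ref{thm:main}. \qed

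\subsection{Plausibility models}

\noindent\textbf{Theorem \ref{thm:soft}} (main claim)\textbf{.} \textit{For $|Ag|\geq2$ and a notion of upgrade $\E$, the $\LL^B_\E$-theory of plausibility models is $\Pi^1_1$-complete if $\E$ is softly informative, and decidable otherwise.}

\begin{proof}
We repeat the preceding proof with soft gaps in place of gaps, which also gives the additional claims. Five points change.

\emph{Invariance.} In place of bisimulations we use bounded morphisms $\rho$ with the following property: for every $a$-cell $X$ and every set $Z$, the map $\rho$ sends the best members of $X\cap\rho^{-1}(Z)$ onto the best members of $\rho(X)\cap Z$. Such maps preserve and reflect conditional belief. The property passes to the map $(x,e)\mapsto(\rho(x),e)$ between updates by corresponding triggers. Indeed, in corresponding cells, a set $Z$ of pairs and its preimage have the same least event rank. We then apply the property of $\rho$ to the set of first coordinates of those pairs of $Z$ in the cell that have this event rank. So these maps preserve and reflect all formulas.

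On a component without soft gaps, the projection is such a map, because each $y\sim_ax$ has a copy of least event rank in the $a$-cell of $(x,e)$. This replaces \eqref{eq:idle}.

\emph{Types.} Preconditions do not mention belief, so $U$ and $W$ are unchanged. Suppose that $(\tp(x),e)$ is not a soft gap, and let $s$ be the least event rank in its $a$-cell. Then all events in the $a$-cell of $(x,e)$ have rank at least $s$, and every $y\sim_ax$ has a copy there with event rank $s$. So $(x,e)$ is not a soft gap, and \eqref{eq:outside} follows.

\emph{Counting rounds.} Rank $(x,\sigma)\in M_n$ lexicographically by the event ranks of $\sigma_{n-1},\dots,\sigma_0$. These are the rankings produced by upgrading $M_0$ with constant rankings. In $\fm{gap}^j$, replace $K_a(\fm{probe}\supset\neg\ell^j_{u'})$ by $B_a^{\fm{probe}}\neg\ell^j_{u'}$. By (P), the profiles of the best probes in a cell are exactly those in which each of the first $n$ coordinates has least event rank in its cell of $W$. The remaining coordinates range freely over their cells. So at a probe $(z,\sigma)$ with number $m$, the formula $\fm{gap}^0$ holds iff $m<n$ and $\sigma_m$ is a soft gap. The same holds for $\fm{gap}^1$ and $m-1$. Lemma~\ref{lem:clock} and Step~3 follow as before.

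\emph{Removing common knowledge.} In $\fm{cover}$, replace $\hat K_a\ell_{u'}$ by the stronger $\neg B_a^\top\neg\ell_{u'}$. By (P), $\fm{cover}$ still holds throughout $M_n$. At the end of the proof of Lemma~\ref{lem:alarm}, the back condition shows that the $a$-cell of $(z,e')$ is mapped onto the $a$-cell of the soft gap. The two cells thus have the same least event rank. Hence no best member of the former satisfies $\ell_{u'}$, and $\fm{cover}$ fails at $(z,e')$.

\emph{Decidability without updates.} Given a formula, close its set of subformulas as in Step~1, adding also $K_a\neg\chi$ for each $B_a^\chi\psi$. Filter a model through this set, and let two classes be $\sim_a$-related if they agree on its formulas beginning with $K_a$ or $B_a$. For each new $a$-cell, choose an old $a$-cell $X$ mapped into it. Rank the classes by their best members in $X$, and put the classes that miss $X$ last. If $X$ contains a $\chi$-situation, the best $\chi$-classes are those of the best $\chi$-situations of $X$. Otherwise $K_a\neg\chi$ ensures that the new cell contains no $\chi$-class. So the filtration preserves truth, and every satisfiable formula has a model of computably bounded size.
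\end{proof}

\subsection{Reflexive models}

\noindent\textbf{Proposition \ref{prop:example}.} \textit{$\E_0$ is informative, but the $\LL_{\E_0}$-theory of reflexive models is decidable.}

\begin{proof}
If $x\in Y_1$, $R_axy$ and $y\notin Y_1$, then $(x,e_1)$ is a gap. So $\E_0$ is informative.

Write $\simeq$ for bisimilarity. No gap is reachable from a pair $(y,e_2)$, so $(y,e_2)\simeq y$. Hence, if $y\vDash\phi$ and $e\in\{e_1,e_2\}$, then $(y,e_2,e)$ exists in $M[\phi][\phi]$ and $(y,e_2,e)\simeq(y,e)$. Likewise, $(y,e_1,e_2)\simeq(y,e_1)$ whenever the former exists.

We claim that $\simeq$, together with all pairs $((x,e_1,e_1),(x,e_1))$, is a bisimulation between $M[\phi][\phi]$ and $M[\phi]$. A situation $R_a$-accessible from $(x,e_1,e_1)$ has the form $(y,e_2,e)$ or $(y,e_1,e)$, where $R_axy$, $y\vDash\phi$ and $e\in\{e_1,e_2\}$. The first is matched by $(y,e)$ and the second by $(y,e_1)$. Conversely, a situation $(y,e)$ accessible from $(x,e_1)$ is matched by $(y,e_2,e)$. This proves the claim.

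Thus $[\phi^*]\psi$ is equivalent to $\psi\land[\phi]\psi$. Formulas without iterated updates translate effectively into equivalent formulas of PDL \cite{vBEK,BMS}. Validity on reflexive models then reduces to validity in PDL, which is decidable, by replacing each atomic program $a$ with $a\cup\top?$.
\end{proof}

\noindent\textbf{Theorem \ref{thm:reflexive}} (main claim)\textbf{.} \textit{For reflexive Boolean $\E$, the $\LL^P_\E$-theory of reflexive models is $\Pi^1_1$-complete if $(*)$ holds, and decidable otherwise.}

\medskip
\noindent\textit{Proof.} If $(*)$ fails, there are no gaps. By \eqref{eq:idle}, every program then acts as a test and can be eliminated.

So let $g,a,\beta,\gamma$ be as in $(*)$. Let $E_\beta$ and $E_\gamma$ be the sets of events whose preconditions are true under $\beta$ and $\gamma$, respectively. Let $C$ be the set of $e\in E_\beta$ such that $Q_aee'$ holds for no $e'\in E_\gamma$. Then $g\in C$. For a formula $\psi$, let $\psi^\dagger$ be a tuple of formulas that takes the truth values $\gamma$ where $\psi$ holds and $\beta$ elsewhere.

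Given $\tau:\NN^2\to T$, we define a new tree. Each node $x$ is a row node, a tick or a fuse, and has a \emph{lifetime} $L(x)$. Row nodes have lifetime $\infty$, and the root is a row node with number $0$. The children of $x$ are
\begin{itemize}
\item a tick with lifetime $m$, for each $m\in\NN$;
\item a fuse with lifetime $L(x)-1$, if $0<L(x)<\infty$;
\item a row node with number $i+1$, if $x$ is a row node with number $i$.
\end{itemize}
In the model $M_0$, the relation $R_a$ is the reflexive closure of the child relation, and the other relations are the identity. The variables $\fm{row}$ and $\fm{fuse}$ mark these kinds, $\fm{tick}_j$ marks the ticks whose lifetime is $j$ modulo $2$, and $\fm{odd}$ marks the nodes of odd depth. For $t\in T$, the variable $t^\circ$ holds at the tick child with lifetime $2n$ of row node $i$ iff $\tau(i,n)=t$, and nowhere else. Put
\begin{align*}
\Diamond\psi&:=\big(\fm{odd}\land\hat K_a(\neg\fm{odd}\land\psi)\big)\lor\big(\neg\fm{odd}\land\hat K_a(\fm{odd}\land\psi)\big),\\
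\fm{out}&:=\neg\fm{row}\land\neg\Diamond\fm{fuse},\\
\psi_j&:=\fm{out}\lor\Diamond(\fm{tick}_{1-j}\land\fm{out})\qquad(j=0,1),\\
\theta_t&:=\Diamond(t^\circ\land\fm{out}).
\end{align*}
Take $\pi:=g(\psi_0^\dagger);g(\psi_1^\dagger)$ and $\fm{ready}:=\langle\pi\rangle\top$. Condition (S) is immediate. By Lemma~\ref{lem:tiling}, it remains to show that the root satisfies $\xi$ if $\tau$ is a solution.

Let $M_{n+1}:=M_n[\psi^\dagger_{n\bmod2}]$, and write the situations of $M_n$ as $(x,\sigma)$ with $\sigma\in E^n$. Call a situation of $M_n$ \emph{marked} if it satisfies $\psi_{n\bmod2}$. The events executable at it are those of $E_\gamma$ if it is marked, and those of $E_\beta$ if it is not. Call a pair $(x,\sigma)$ with $L(x)\geq n$ \emph{regular} if $\sigma\in C^n$, and \emph{late} if $n\geq1$ and $\sigma\in C^{n-1}\times(E_\beta\setminus C)$.

\begin{lemma}\label{lem:fuse}
For every $n$, and for pairs $(x,\sigma)$ with $\sigma$ of length $n$:
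\begin{itemize}
\item[(i)] all regular and all late pairs belong to $M_n$;
\item[(ii)] the successors of a regular situation are regular or late;
\item[(iii)] $\fm{out}$ fails at regular and late situations with $L(x)>n$, and holds at regular situations with $L(x)=n$;
\item[(iv)] a regular situation is marked iff $L(x)=n$, and every late situation is marked.
\end{itemize}
\end{lemma}

\begin{proof}
We use induction on $n$. For $n=0$, claims (i) and (ii) are trivial. Let $n>0$. If $(x,\sigma e)$ is regular or late, then $(x,\sigma)$ is regular and unmarked, and $e\in E_\beta$. This gives (i). For (ii), let $(y,\sigma'e')$ be a successor of a regular $(x,\sigma e)$. Then $(y,\sigma')$ is a successor of $(x,\sigma)$, so it is regular or late. Since $e\in C$, we have $e'\notin E_\gamma$, so $(y,\sigma')$ is unmarked. Hence it is regular, $L(y)\geq n$ and $e'\in E_\beta$, as required.

The remaining arguments apply to all $n\geq0$. For (iii), row nodes never satisfy $\fm{out}$. If $n<L(x)<\infty$, the fuse child $y$ of $x$ has $L(y)\geq n$. So $(y,\sigma)$ exists by (i), and it is a successor of $(x,\sigma)$ since $Q_a$ is reflexive. If $(x,\sigma)$ is regular and $L(x)=n$, then any fuse child has lifetime $n-1$, so by (ii) no copy of it is a successor.

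For (iv), claims (ii) and (iii) show that a successor of a regular situation can satisfy $\fm{out}$ only if its lifetime is $n$. So the second disjunct of $\psi_{n\bmod2}$ fails at regular situations, and the first holds iff $L(x)=n$. Now let $(x,\sigma e)$ be late, and let $z$ be the tick child of $x$ with lifetime $n-1$. In $M_{n-1}$, the situation $(z,\sigma)$ is regular, marked and satisfies $\fm{out}$. Since $e\in E_\beta\setminus C$, there is $e'\in E_\gamma$ with $Q_aee'$. So $(z,\sigma e')$ is a successor of $(x,\sigma e)$. It satisfies $\fm{out}$, because successors project to successors. Hence $(x,\sigma e)$ is marked.
\end{proof}

Consider a regular copy $(x,\sigma)$ in $M_{2n}$ of the row node with number $i$. Its successors that satisfy $\fm{out}$ have lifetime $2n$, and they include $(z,\sigma)$ for the tick child $z$ with this lifetime. So $(x,\sigma)\vDash\theta_t$ iff $t=\tau(i,n)$. By (iv), $(x,\sigma)$ is ready, and $\pi$ takes it to a regular copy of $x$ in $M_{2n+2}$. It has a successor satisfying $\fm{row}$, by (i) and reflexivity of $Q_a$. Late successors are marked and so are not ready, since reflexivity of $Q_a$ gives $g\notin E_\gamma$. Thus all its ready successors are regular.

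If $\tau$ is a solution, it follows that $\fm{ok}$ holds at all regular copies of row nodes in the models $M_{2n}$. It holds trivially at copies of other nodes. Hence $[\pi^*]\fm{ok}$ holds throughout $M_0$. The root also satisfies $\fm{rec}$, and therefore $\xi$. \qed

\end{document}
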